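# The Experimental Sample Size of a Regression Discontinuity Design with Covariates: Sharp Exponents and Two Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression discontinuity design is often described as a randomized experiment at the cutoff. We determine the size of that experiment: the largest $m$ for which $n$ observations can be turned into data that are asymptotically indistinguishable from $m$ independent draws of outcomes and covariates in each treatment arm. Outcomes and covariates lie in $[0,1]^D$, and their law at the cutoff is arbitrary. Relative to that law, their joint density with the score is assumed to have a score derivative that is $(S-1)$-Hölder in the score and $\beta$-Hölder in the other variables, with $S>1$ and $\beta>0$ known. We prove that $m=n^{\gamma+o(1)}$ in the minimax sense, where, with $r=\beta/D$,

$$\gamma=\min\left\{\frac{2S}{2S+1},\ \ \frac{2(S-1)+4Sr}{3(S-1)+2(S+2)r},\ \ \frac{2(1+r)}{3}\right\}.$$

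Each term is binding on an interval of values of $r$. The exponent always exceeds the nearest-neighbor value $2/3$, but it falls below the estimation benchmark $2S/(2S+1)$ when $r<(S-1)/(2S)$. It is attained by applying robust bias correction to the selection of units. For integer $S$ and $\min\{\beta,1\}/D>(S-1)/(2S)$, we also obtain the sharp constant at the usual bandwidths: the largest fraction of the units within the bandwidth that can be converted into an experiment is $1/S^2$.

**Keywords:** regression discontinuity, local randomization, bias correction, Le Cam deficiency, minimax rates.

**JEL:** C12, C14, C21.

## 1 Introduction

Much of the appeal of the regression discontinuity (RD) design comes from its resemblance to a randomized experiment among units at the cutoff (Lee (2008)). Inference, however, is usually developed one parameter at a time. Calonico, Cattaneo, and Titiunik (2012, 2014), henceforth CCT, treat the average effect. They subtract a possibly inconsistent estimate of the smoothing bias and account for its noise in the standard error. Quantile effects, weak instruments, permutation tests and covariate heterogeneity each need a further argument.

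This paper asks when the bias can be removed from the data themselves. We look for a rule whose output is close, in total variation, to the data of an experiment run at the cutoff. Every procedure that is valid in an experiment is then asymptotically valid on the output. The largest attainable output size measures what the design is worth as an experiment.

Our main result gives the exact exponent of this size over Hölder classes, for bounded outcomes and covariates of any dimension with an unrestricted law at the cutoff. A mean at the cutoff can be estimated as accurately as from $n^{2S/(2S+1)}$ experimental units, however many covariates are recorded. We show that the whole experiment can be reproduced with this exponent if and only if $\beta/D\ge (S-1)/(2S)$. Below that threshold there are two further regimes, and the matching impossibility results cover all rules, including those that generate synthetic data. Our second result concerns low-dimensional outcomes. There, an experiment can be extracted whose difference in means has a variance arbitrarily close to CCT's robust variance, so that passing from one parameter to all procedures costs arbitrarily little precision.

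The closest earlier work approximates the experiment by the $m$ units nearest the cutoff. Canay and Kamat (2018) do so for fixed $m$. Bugni, Canay, and Kim (2026) formulate the total variation target used here and reach it for $m=o(n^{2/3})$, under quadratic mean differentiability, a weaker condition than ours. Falk, Hüsler, and Reiss (2010) treat interior points. The local randomization literature instead assumes an experiment within a window, possibly after parametric adjustment (Cattaneo, Frandsen, and Titiunik (2015), Sales and Hansen (2020)).

Several of our tools have precedents. The criterion is the deficiency of Le Cam (1964). Accepting a draw with an unbiasedly estimated probability is the principle behind Bernoulli factories (Keane and O'Brien (1994), Łatuszyński et al. (2011)), and Lou, Bresler, and Pananjady (2024) use signed kernels to simulate one model from another. Our truncation of multilinear terms follows Robins et al. (2008). The impossibility proof uses a verifier who knows the true law, as in Axelrod et al. (2020), and moment matching, as in Lepski, Nemirovski, and Spokoiny (1999). In particle physics, Nachman and Thaler (2020) and Andersen and Maier (2021) remove negative weights locally. Their aim is to preserve moments, whereas ours is to reproduce the joint law of a sample.

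Section 2 sets up the problem and explains the approach. Section 3 states the results, Section 4 gives the two constructions, and Section 5 concludes. All proofs are in the appendix.

## 2 Setup, Motivation and Overview

### 2.1 Model and Target

We observe an i.i.d. sample $(X_i,Z_i)$, $i=1,\dots,n$, from a law $P$. The score $X_i$ is scalar and the cutoff is zero. The vector $Z_i\in[0,1]^D$ collects everything to be analyzed: outcomes, covariates and, in a fuzzy design, take-up. Let $P_+$ and $P_-$ be the right and left limits at zero of the conditional law of $Z_i$. Under continuity conditions of the kind in Hahn, Todd, and van der Klaauw (2001), these are the laws in the two arms of an experiment on units at the cutoff.

A *rule* $\mathcal T$ is any randomized map from the sample to two lists of $m$ points of $[0,1]^D$. Its *error* at $P$ is the total variation distance in

$$\delta_n(m)=\inf_{\mathcal T}\ \sup_{P\in\mathcal P}\ \mathrm{TV}\big(\mathcal TP^{n},\ P_+^{m}\otimes P_-^{m}\big),$$

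where $\mathcal P$ is the class defined in Section 3.1. The error bounds the change in the rejection probability of every test and in the coverage of every confidence set. Note that $\delta_n(m)$ is nondecreasing in $m$.

### 2.2 Existing Approaches and Their Limits

A unit with score in $[0,h]$ has a law at distance of order $h$ from $P_+$. These discrepancies accumulate over $m\asymp nh$ units to order $\sqrt m\,h$. This is the source of the restriction $m=o(n^{2/3})$, and further smoothness does not remove it.

Local polynomials and bias correction do exploit smoothness, but they give some units negative weight. A unit cannot be selected with negative probability. In addition, an estimated correction shared by many units makes their selections dependent.

### 2.3 Our Approach

The discussion in this subsection is heuristic. Like CCT, we use a main bandwidth $h$ and a pilot bandwidth $b$. Units with score in $[0,h]$ are *candidates*, and units with score in $(h,b]$ are *helpers*. Each candidate receives a bounded number of helpers with nearby values of $Z$, and no helper is shared. The helpers' scores give a very noisy estimate of the probability with which the candidate should be kept. This noise does no harm, because a coin with a random success probability is a coin with the mean success probability.

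Only the bias of the estimate matters, and it has two sources. First, there are about $nb$ helpers, so interpolating in $Z$ costs $h(nb)^{-r}$. Second, using a helper to measure a slope at score scale $l$ produces a correction as large as $hb/l^2$. Since the result must be a probability, we need $l\ge\sqrt{hb}$, which costs $h(hb)^{(S-1)/2}$. The accumulated squared error is therefore

$$nh^3\big\{(nb)^{-2r}+(hb)^{S-1}\big\},\qquad h\le b\le 1 .$$

Maximizing $nh$ while keeping this quantity small gives three regimes: $b\approx h$, $h\ll b\ll1$, and $b\approx1$. They parallel three cases in CCT's asymptotics: a positive bandwidth ratio, a vanishing ratio, and a fixed pilot bandwidth.

## 3 The Size of the Experiment at the Cutoff

### 3.1 Assumptions and Notation

For $s>0$, let $\|\cdot\|_s$ be the Hölder norm. It bounds the derivatives of order at most $\lceil s\rceil-1$ and the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of those of highest order. Fix $S>1$, $\beta>0$, $D\ge1$ and $L\ge4$, and put $r=\beta/D$.

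**Assumption 1.** For $x\in[0,1]$,
$$P(X\in dx,\ Z\in dz)=f_+\,\lambda(x,z)\,dx\,P_+(dz),$$
where $f_+\in[1/L,L]$ and $P_+$ is any probability measure on $[0,1]^D$. The function $\lambda$ satisfies, for all $x\in[0,1]$ and $z\in[0,1]^D$:

(a) $\lambda(0,z)=1$;

(b) $\|\partial_x\lambda(\cdot,z)\|_{S-1}\le L$;

(c) $\|\partial_x\lambda(x,\cdot)\|_{\beta}\le L$.

The same holds for $(-X,Z)$, with $f_-$, $P_-$ and a possibly different $\lambda$.

The class $\mathcal P$ consists of all laws satisfying Assumption 1. The laws $P_\pm$ may be discrete, continuous or singular. The assumption restricts how the joint law changes with the score. It is stronger than CCT's moment conditions: it makes the score density smooth on each side, and it excludes unbounded likelihood ratios such as those of a Gaussian location family.

### 3.2 The Sharp Exponent

Define
$$\gamma=\begin{cases}\dfrac{2S}{2S+1}, & r\ge\dfrac{S-1}{2S},\\[3mm] \dfrac{2(S-1)+4Sr}{3(S-1)+2(S+2)r}, & \dfrac{S-1}{2S+4}\le r\le\dfrac{S-1}{2S},\\[3mm] \dfrac{2(1+r)}{3}, & r\le\dfrac{S-1}{2S+4}.\end{cases}$$
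Equivalently, $\gamma$ is the smallest of the three expressions. The next theorem has an attainability part (A) and an impossibility part (I).

**Theorem 1.** Let $\mathcal P$ be given by Assumption 1, and let $m=\lfloor n^{\gamma'}\rfloor$ with $\gamma'>0$.

**(A)** If $\gamma'<\gamma$, then $\delta_n(m)\to0$. This is achieved by Procedure 1 of Section 4.1, which selects a subset of the observed units.

**(I)** If $\gamma'>\gamma$, then $\delta_n(m)\to1$.

**Remark 1.** We have $\gamma>2/3$ for all $S>1$, $\beta>0$ and $D<\infty$. On each of these classes, the nearest-neighbor guarantee can be improved by a power of $n$.

**Remark 2.** For any bounded $\varphi$, the function $\mathbb E[\varphi(Z)|X=x]$ is $S$-smooth on each side near zero. Its limits are therefore estimable at the rate $n^{-S/(2S+1)}$ (Stone (1980)), whatever $r$ is. When $r<(S-1)/(2S)$, part (I) shows that the design is worth polynomially less as an experiment than this rate suggests.

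**Remark 3.** Suppose $S$ is an integer and all partial derivatives of $\lambda$ of total order at most $S$ are bounded. Then Assumption 1 holds with $\beta=S-1$. The laws used to prove (I) have this joint smoothness, so $\gamma$ remains sharp. The transitions occur at $D=2S$ and $D=2S+4$. Table 1 gives some values; $S=3$ corresponds to CCT's bias-corrected local-linear estimator.

Table 1: The exponent $\gamma$ when $\beta=S-1$

| | $D\le4$ | $D=6$ | $D=8$ | $D=10$ | $D=12$ | $D=20$ |
|---|---|---|---|---|---|---|
| $S=2$ | 0.800 | 0.769 | 0.750 | 0.733 | 0.722 | 0.700 |
| $S=3$ | 0.857 | 0.857 | 0.824 | 0.800 | 0.778 | 0.733 |
| $S=4$ | 0.889 | 0.889 | 0.889 | 0.857 | 0.833 | 0.767 |

### 3.3 The Sharp Constant

Now let $S\ge2$ be an integer. Let $\mathcal K$ be a bounded function supported on $[0,\kappa]$ with $\int\mathcal K=1$ and $\int u^j\mathcal K(u)du=0$ for $1\le j<S$, and put $\mathfrak V=\int\mathcal K^2$.

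With $S=p+2$, the equivalent kernel $\mathcal K_{p,p+1}(\cdot;\alpha)$ in CCT (2012, Remark 5) qualifies for every bandwidth ratio $\alpha\in(0,\infty)$, and $\mathfrak V$ is their robust variance constant. The uniform kernel with $\alpha=1$ gives $\mathcal K_*=\sum_{j<S}e_j(0)e_j$, where $e_j$ are the orthonormal Legendre polynomials on $[0,1]$. Since $e_j(0)^2=2j+1$,
$$\mathcal K_*(0)=\int_0^1\mathcal K_*^2=S^2. \tag{1}$$

**Theorem 2.** Let $S\ge2$ be an integer, $f\in[1/L,L]$, and $h=h_n\to0$. Let $\mathcal P_f$ consist of the laws in $\mathcal P$ with $f_+=f_-=f$.

**(A)** Suppose $\min\{\beta,1\}/D>(S-1)/(2S)$, $nh^{2S+1}\to0$ and $nh/\log^2n\to\infty$. If $0<\theta'<\theta<1$ and $m\le\theta' nhf/\mathfrak V$, then the error of Procedure 2 of Section 4.2, run with parameter $\theta$, tends to zero uniformly over $\mathcal P_f$.

**(I)** Suppose $f\le1/2$ and $\liminf nh^{2S-1}>0$. If $\theta'>1$ and $m\ge\theta' nhf/S^2$, then every sequence of rules using only the observations with $|X_i|\le h$ has worst-case error over $\mathcal P_f$ bounded away from zero.

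**Remark 4.** The condition $nh^{2S+1}\to0$ is CCT's condition $nh^{2p+5}\to0$. Both parts allow the MSE-optimal order $h\asymp n^{-1/(2p+3)}$. The smoothness condition in (A) holds for every $S$ when $\beta\ge1$ and $D\le2$.

**Remark 5.** In an experiment with $\theta' nhf/\mathfrak V$ units per arm and outcome variances $\sigma_\pm^2$, the difference in means has variance $(\sigma_+^2+\sigma_-^2)\mathfrak V/(\theta' nhf)$. This is CCT's robust variance divided by $\theta'$. Their variance inflation can thus be read as a count of experimental units. For $S=3$, under the conditions of both parts, the limit is one unit in nine within the bandwidth.

## 4 Implementation

We describe the right side of the cutoff; the left side is symmetric. Each procedure reports the values $Z_i$ of the first $m$ kept units on each side, in sample order. If there are too few units, it reports an arbitrary fixed output. Scores are not reported.

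### 4.1 Private Bias Corrections

If $r>(S-1)/(2S)$, lower $\beta$ until equality holds. This leaves $\gamma$ unchanged and affects Assumption 1 only through $L$. We may therefore take $r\le(S-1)/(2S)<1/2$.

Let $Q$ be the dimension of the space of polynomials in $z$ of degree less than $\beta$. Given points $z_1,\dots,z_k$, a *stencil* for $i$ is a set $B$ of at most $Q$ other indices, with weights $c_u\in[-1,1]$, such that $\sum_{u\in B}c_u\varphi(z_u)=\varphi(z_i)$ for each such polynomial $\varphi$.

**Lemma 1.** Let $r<1/2$ and $M\in\mathbb N$. There is $C=C(M,\beta,D)$ with the following property for any $k\ge1$ points in $[0,1]^D$. All but $C$ indices $i$ can be given $M$ disjoint stencils, lying together with $z_i$ in a cube of side $s_i$, so that:

(i) each index appears in the stencils of at most $C\log(2k)$ others;

(ii) $\sum_is_i^{2\beta}\le Ck^{1-2r}$, where $s_i=1$ for the exceptional indices.

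Define
$$t(\gamma')=\min\Big\{1,\ \frac{2-\gamma'}{1+2r/(S-1)}\Big\}.$$

**Procedure 1.** Fix $\epsilon>0$ with $\gamma-3\epsilon>\gamma'$. Put $K=\lceil1/\epsilon\rceil$ and $M=K+1+K\{1+(K+1)Q\}$.

*Step 0: Bandwidths.* Let $b=n^{t(\gamma)-1-\epsilon}$. Let $h$ be the largest number not exceeding $n^{\gamma-1-3\epsilon}$ for which $b/h=2^{J+1}$ with an integer $J\ge0$. Put $\alpha=h/b$.

*Step 1: Matching.* Apply Lemma 1 to the values $Z_i$ of the units with $X_i\in[0,b]$. In sample order, each candidate ($X_i\le h$) reserves $K+1$ of its stencils, $B_0,\dots,B_K$, consisting only of helpers ($X_u>h$) not reserved before. If this is impossible, set $\hat R_i=0$.

*Step 2: Correction.* For $0\le j\le J$, let $l_j=2^{-j}b$ and $I_j=(l_j/2,l_j]$. Let $k_j(x,y)$ be the kernel of the $L^2(I_j)$ projection onto polynomials of degree less than $S$, extended as a polynomial in $x$ and set to zero for $y\notin I_j$. With $\bar k_j(y)=h^{-1}\int_0^hk_j(x,y)dx$, put
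$$v_j(y)=(b-h)\{k_j(0,y)-\bar k_j(y)\},\qquad w_j(y)=1-(b-h)\bar k_j(y).$$
Write $\Delta v_0=v_0$ and $\Delta v_j=v_j-v_{j-1}$, and likewise for other sequences. Let $\mathcal I$ be the set of vectors $(j_0,\dots,j_k)$, with $0\le k\le K$ and entries in $\{0,\dots,J\}$, such that
$$\alpha\,2^{2j_0+j_1+\dots+j_k}\le n^{-\epsilon}. \tag{2}$$
For a candidate with reserved stencils, set
$$\hat R_i=\sum_{(j_0,\dots,j_k)\in\mathcal I}\Big(\sum_{u\in B_0}c_u\Delta v_{j_0}(X_u)\Big)\prod_{s=1}^k\Big(\sum_{u\in B_s}c_u\Delta w_{j_s}(X_u)\Big).$$

*Step 3: Selection.* Using independent coins, keep candidate $i$ with probability $(1+\hat R_i)/2$, truncated to $[0,1]$.

### 4.2 Selection with Signed Probabilities

The second construction treats the rescaled kernel weights as selection probabilities, although some are negative. Within a block of units, the formal distribution of the number selected turns out to be almost nonnegative.

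**Lemma 2.** Let $p_1,\dots,p_N$ be independent, with $|p_i|\le\bar p$ and $\mathbb E[p_i(1-p_i)]\ge2\eta>0$. Define $a_0,\dots,a_N$ by
$$\prod_{i}(1-p_i+p_iy)=\sum_{j}a_jy^j. \tag{3}$$
Then $\mathbb E\sum_j\max\{-a_j,0\}\le Ce^{-cN}$, where $c,C>0$ depend only on $\bar p$ and $\eta$.

For $p_i$ proportional to given weights, the inequality $\sum p_i(1-p_i)>0$ says that the intended count $\sum p_i$ is below the effective sample size of Kish (1965).

**Procedure 2.** Fix $\theta\in(0,1)$ and $N=\lceil\log^2n\rceil$. Use the units with $X_i\in[0,\kappa h]$.

*Step 1: Blocks.* While $k'\ge2N$ units are unassigned, cut $[0,1]^D$ into $\lfloor(k'/2N)^{1/D}\rfloor^D$ equal cubes. Within each cube, form as many blocks of $N$ unassigned units as possible, using only the values $Z_i$ and sample order. Add the final remainder to the last block.

*Step 2: Counts.* In each block, compute (3) with $p_i=\theta\mathcal K(X_i/h)/\mathfrak V$. Draw a count $j$ with probability proportional to $\max\{a_j,0\}$.

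*Step 3: Selection.* Keep a uniformly random subset of $j$ units of the block.

## 5 Final Remarks

Under Assumption 1, an RD sample of size $n$ is worth an experiment of size $n^{\gamma+o(1)}$, and the loss from recording more covariates is explicit. The exponent is reached through CCT's principle that a bias estimate need not be consistent if its noise is accounted for.

Theorem 1 does not determine subpolynomial factors, and Procedure 1 has large constants and mainly serves to establish attainability. Procedure 2 is simple, but we have not studied it in simulations. Both require the smoothness orders to be specified. The impossibility proof in the second and third regimes uses discrete laws $P_+$, so restrictions on $P_\pm$ could change the exponent.

## Appendix: Proofs

Constants $c,C$ do not depend on $n$ or $P$, and $n$ is taken large.

We first record the algebra behind $\gamma$. The function $\gamma'\mapsto\frac32\gamma'-1-r\,t(\gamma')$ is strictly increasing. Solving on each branch of $t$ shows that its root $\gamma_0$ is the smaller of the second and third expressions defining $\gamma$. The third is the smaller one exactly when $r\le(S-1)/(2S+4)$. The root increases with $r$ and equals $\gamma_1=2S/(2S+1)$ at $r=(S-1)/(2S)$. Hence $\gamma=\min\{\gamma_0,\gamma_1\}$. Also,
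$$\gamma'\le\gamma_1\iff \tfrac32\gamma'-1\le(S-1)(1-\gamma'). \tag{4}$$

We use the following consequence of Pinsker's inequality. If the $\pi_i'$ are bounded away from 0 and 1, then
$$\mathrm{TV}^2\big(\otimes_i\mathrm{Ber}(\pi_i),\ \otimes_i\mathrm{Ber}(\pi_i')\big)\le C\sum_i(\pi_i-\pi_i')^2. \tag{5}$$

### A.1 Proof of Lemma 1

Represent each point by its vector of $Q$ monomials. Among finitely many such vectors, choose a basis of their span with maximal volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. (This is the classical Auerbach construction.)

Put $G=2MQ$ and start with all indices active. Suppose $k'\ge2G$ are active. Cut $[0,1]^D$ into $g^D$ equal cubes, where $g=\lfloor(k'/2G)^{1/D}\rfloor$. In each cube, form as many disjoint groups of $G$ active indices as possible. At most $Gg^D\le k'/2$ are left ungrouped.

From each group, remove $M$ maximal-volume bases in succession. At least half of the group remains, and each of the $M$ bases is a stencil for each remaining index. Give those indices these stencils, set $s_i=1/g\le C(k')^{-1/D}$, and make them inactive.

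Each round deactivates at least $k'/4$ indices. After at most $C\log(2k)$ rounds fewer than $2G$ are active, and these are the exceptional indices. An index serves at most $G$ others per round, which gives (i). A round contributes at most $C(k')^{1-2r}$ to the sum in (ii), and $k'$ decreases geometrically. ∎

### A.2 Proof of Theorem 1(A)

Write $\lesssim$ for inequality up to a factor $C(\log n)^C$, and put $t=t(\gamma)$. After the reduction in Section 4.1 we have $\gamma=\gamma_0\le\gamma_1$, and
$$3\gamma-2=2rt,\qquad (2-\gamma-t)(S-1)\ge2rt,\qquad \gamma\le t\le1. \tag{6}$$
The first two relations follow from the definitions. If $t<1$, the second is an equality, and (4) gives $2-\gamma-t\le2(1-\gamma)$, which is the third. In particular, $b\le n^{-\epsilon}$ and $\alpha\le n^{-2\epsilon}$.

Let $\mathcal G_0$ record which units have scores in $[0,b]$ and in $[-b,0)$, together with their values $Z_i$. Let $\mathcal G$ also record which units are candidates. The stencils are $\mathcal G_0$-measurable and the reservations are $\mathcal G$-measurable.

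*Step 1: Reservations succeed.* Let $\mathcal N(i)$ consist of $i$ and the members of its stencils. Join $i$ and $i'$ when $\mathcal N(i)$ meets $\mathcal N(i')$. By Lemma 1(i), this graph has degree at most $C\log n$.

Given $\mathcal G_0$, units are candidates independently, each with probability at most $C\alpha$. The probability that some connected set of $K$ vertices consists of candidates is therefore at most $Cn(C\alpha\log n)^K\lesssim n^{-1}$.

Outside this event, every connected component of candidates has fewer than $K$ members. Only the members of $i$'s component, and the helpers they reserve, can obstruct a stencil of $i$. There are at most $K\{1+(K+1)Q\}$ such units, and each obstructs at most one stencil. By the choice of $M$, every nonexceptional candidate obtains its $K+1$ stencils.

*Step 2: The ideal correction.* Define
$$\bar\lambda(z)=\frac1h\int_0^h\lambda(x,z)dx,\qquad q(x,z)=\frac{\lambda(x,z)}{(b-h)^{-1}\int_h^b\lambda(y,z)dy},\qquad \bar q(z)=\frac1h\int_0^hq(x,z)dx.$$
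Given $\mathcal G$, the helpers' scores are independent, with densities $q(\cdot,Z_u)/(b-h)$ on $(h,b]$.

Assumption 1 gives $\|\lambda(x,\cdot)-1\|_\beta\le Lx$. Thus, for $x\le b$,
$$|q-1|\le Cb,\qquad \|q(x,\cdot)\|_\beta\le C,\qquad \|q(x,\cdot)-q(0,\cdot)\|_\beta\le Cx. \tag{7}$$
Put $V=q(0,\cdot)-\bar q$ and $W=1-\bar q$. Then $|V|\le Ch$ and $|W|\le Cb$. Because $\lambda(0,\cdot)=1$,
$$\frac1{\bar\lambda}=\frac{q(0,\cdot)}{\bar q}=1+\sum_{k\ge0}VW^k. \tag{8}$$

*Step 3: Approximation at one scale.* By scaling, $|k_j|\le C/l_j$ and $|\partial_xk_j|\le C/l_j^2$ for $x\in[0,l_j]$. Hence $|v_j|\le C\alpha4^j$ and $|w_j|\le C2^j$. By (2) and $J\le C\log n$, we have $|\hat R_i|\lesssim n^{-\epsilon}$. The truncation in the selection step is therefore inactive.

Let $V_j(z)$ and $W_j(z)$ be the means of $v_j(X)$ and $w_j(X)$ for a helper with value $z$. They equal $V(z)$ and $W(z)$ with $q(\cdot,z)$ replaced by its projection.

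Write $q(\cdot,z)$ as its Taylor polynomial at zero, of degree less than $S$, plus a remainder bounded by $Cx^S$. The projection reproduces the polynomial. On $[0,l_j]$, the projected remainder is at most $Cl_j^S$ and its derivative is at most $Cl_j^{S-1}$. Since $h\le l_j$,
$$|V_j-V|\le Chl_j^{S-1},\qquad |W_j-W|\le Cl_j^S. \tag{9}$$
The function $k_j(0,\cdot)-\bar k_j$ integrates to zero and has $L^1$ norm at most $Ch/l_j$. The function $\bar k_j$ has $L^1$ norm at most $C$. With (7), this gives
$$\|V_j\|_\beta\le Ch,\qquad \|W_j\|_\beta\le C. \tag{10}$$

*Step 4: The omitted terms.* Let $R=\sum_{\mathcal I}\Delta V_{j_0}\prod_{s=1}^k\Delta W_{j_s}$. Without restriction (2), the sum would telescope to $\sum_{k\le K}V_JW_J^k$. By (8), (9) and $l_J=2h$, that sum differs from $1/\bar\lambda-1$ by at most $C(h^S+hb^{K+1})\le C(h^S+h/n)$.

A vector violating (2) has a nonzero entry, because $\alpha\le n^{-2\epsilon}$. Apply (9) to its nonzero entries and (10) to its zero entries. Its term is at most
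$$Ch\,b^{S-1}\,2^{-(2j_0+j_1+\dots+j_k)(S-1)/2}\le Ch\,(n^\epsilon hb)^{(S-1)/2}.$$
Now $h^2\le n^\epsilon hb\le n^{\gamma+t-2}$. By (6),
$$\sup_z|1+R(z)-1/\bar\lambda(z)|\lesssim hn^{-rt}. \tag{11}$$

*Step 5: Total variation.* Work on the event of Step 1. By Taylor's theorem, a stencil for $i$ reproduces $\varphi(Z_i)$ within $C\|\varphi\|_\beta s_i^\beta$ for any $\varphi$. The factors in each term of $\hat R_i$ use disjoint helpers, so they are independent given $\mathcal G$. Hence (10) yields $|\mathbb E[\hat R_i|\mathcal G]-R(Z_i)|\lesssim hs_i^\beta$.

Different candidates also use disjoint helpers. Given $\mathcal G$, they are therefore kept independently, with probabilities $\pi_i$ that by (11) satisfy
$$\Big|\pi_i-\frac1{2\bar\lambda(Z_i)}\Big|\lesssim h\,(n^{-rt}+s_i^\beta).$$
This also holds for exceptional candidates, for which $\pi_i=1/2$ and $s_i=1$.

The expected number of candidates is at most $Cnh$. Conditioning on $\mathcal G_0$ and using Lemma 1(ii) and Jensen's inequality, the expected sum of $s_i^{2\beta}$ over candidates is at most $C\alpha(nb)^{1-2r}$. By (6), the expected sum of squared discrepancies is therefore
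$$\lesssim nh^3\{n^{-2rt}+(nb)^{-2r}\}\le 2n^{-8\epsilon}.$$
By (5), applied to both sides of the cutoff, the procedure is within $o(1)$ in total variation of keeping each candidate independently with probability $1/\{2\bar\lambda(Z_i)\}$.

Under that ideal selection, each of the $n$ units is independently kept on the right, with value in $dz$, with probability $(f_+h/2)P_+(dz)$. The same holds on the left. Given which units are kept on each side, their values are independent with laws exactly $P_+$ and $P_-$. Both counts are binomial with mean at least $cn^{\gamma-3\epsilon}$, so they exceed $m$ with probability tending to one. All bounds are uniform over $\mathcal P$. ∎

### A.3 Proof of Theorem 1(I)

Fix a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ that vanishes on $[1,\infty)$. In all the laws below, $Z=0$ to the left of the cutoff, and on the right
$$\lambda(x,z)=\frac{1+a\chi(z)g(x)}{1+a\chi(z)},\qquad g(0)=1,\quad|\chi|\le1. \tag{12}$$

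**The case $\gamma=\gamma_1$.** Let $X$ be uniform on $[-1,1]$. Let $\chi(z)=2z^{(1)}-1$, where $z^{(1)}$ is the first coordinate, and let $P_+$ put masses $(1\pm a)/2$ on two points where $\chi=\pm1$. Take $g(x)=\psi(x/\ell)$, with $\ell$ chosen so that $n\ell^{2S+1}\to0$ and $m\ell^{2S}\to\infty$. This is possible because $\gamma'>\gamma_1$.

For a fixed $H$ and a small $c_0$, consider $a=c_0\ell^Sj/H$, $j=1,\dots,H$. These laws belong to $\mathcal P$. The Kullback–Leibler divergences between their $n$-fold products are $O(n\ell^{2S+1})$, so the $H$ output laws of any rule merge in total variation. The $H$ targets concentrate on disjoint events, by Chebyshev's inequality. Thus $\liminf\delta_n(m)\ge1-1/H$ for every $H$.

**The case $\gamma<\gamma_1$.** By monotonicity, assume $\gamma<\gamma'<\gamma_1$. Choose $t>t(\gamma')$ with $rt<\frac32\gamma'-1$. At least one of the following holds:

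(a) $t\{1+2r/(S-1)\}>2-\gamma'$;

(b) $t>1$.

Set
$$d=\lceil n^{t/D}\rceil^D,\quad \ell=d^{-r/(S-1)},\quad w=\frac m{400n},\quad a=c_0d^{-r}w,\quad \nu=\frac{2n}d .$$
Then $a\sqrt m\to\infty$. By (4), $rt/(S-1)<1-\gamma'$, so $w/\ell\to0$. In either case $t>\gamma'$, so $m/d\to0$. Put
$$g(x)=(1-x/w)\psi(x/\ell),\qquad G=\int_0^1g.$$
Then $g\le\mathbf 1_{[0,w]}$, $|G|\le2\ell^2/w$ and $\sup|ag|\to0$.

*Step 1: A prior.* Cut $[0,1]^D$ into $d$ equal cubes. Let $\varphi_j$ be a rescaled copy of a fixed smooth $[0,1]$-valued bump, supported inside cube $j$ and equal to one on a central subcube. Independently draw a location $z_j$ uniformly from that subcube, a uniform sign $\sigma_j$, and a mass $\omega_j$. The masses and an auxiliary function $\phi$ are chosen as follows.

- In case (a), take $\omega_j=1$ and $\phi=1$.
- Otherwise, take $\omega_j$ uniform on $[1,2]$ and fix an integer $K\ge2/(t-1)$. Let $\phi$ be the polynomial of degree at most $2K$ with $\mathbb E[\omega^k\phi(\omega)]=\mathbf 1(k=1)$ for $0\le k\le2K$. It exists because the moment matrix is nonsingular.

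Put $\chi=\sum_j\sigma_j\varphi_j$ and $\xi_j=\sigma_j\phi(\omega_j)$. Let $P$ be the normalization of the measure $\Lambda$ that equals
$$\nu\sum_j\omega_j\{1+a\sigma_jg(x)\}\,dx\,\delta_{z_j}(dz)\ \text{ for }x\in[0,1],\qquad 2n\,dx\,\delta_0(dz)\ \text{ for }x\in[-1,0).$$
Then (12) holds, $P_+\{z_j\}\propto\omega_j(1+a\sigma_j)$, and $f_\pm\in[1/4,4]$.

We have $ag(x)=c_0\ell^{S-1}(w-x)\psi(x/\ell)$. Hence $\|ag'\|_{S-1}\le Cc_0$ and $|ag'|\le Cc_0d^{-r}$, while $\|\chi/(1+a\chi)\|_\beta\le Cd^r$. So $P\in\mathcal P$ when $c_0$ is small. If $S$ is an integer and $\beta=S-1$, then $\ell=d^{-1/D}$ and each derivative of $\lambda$ of total order $k\in\{1,\dots,S\}$ is at most $Cc_0\ell^{S-k}$, as used in Remark 3.

*Step 2: A distinguishing statistic.* For a list of $m$ points, let $U_k$ be the sum of $\xi_j$ over the distinct atoms $z_j$ among its first $k$ entries. Put $U^*=\max_{0\le k\le m}U_k$. For each $P$, this is a function of the list.

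Suppose the list is drawn from $P_+^m$, and extend it to an infinite i.i.d. sequence. Put $\mu=m/(8d)$. Let $m'$ be an auxiliary Poisson variable with mean $\mu\sum_j\omega_j(1+a\sigma_j)\le m/2$. Then $U^*\ge U_{m'}$ with probability tending to one.

Given $P$, the atom counts among the first $m'$ entries are independent Poisson variables. After averaging over the prior, $U_{m'}$ is therefore a sum of $d$ i.i.d. terms. Its variance is at most $Cm$, and its mean is
$$d\,\mathbb E\big[\phi(\omega)e^{-\mu\omega}\sinh(\mu\omega a)\big]=\frac{am}8\{1+o(1)\}.$$
Since $a\sqrt m\to\infty$, we have $U^*>am/12$ with probability tending to one.

*Step 3: What the data reveal.* Generate the data by choosing $n$ points at random from a Poisson process with intensity $\Lambda$. The process has enough points with probability tending to one, uniformly in $P$, and the chosen points are then i.i.d. from $P$.

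Let $N_j$ be the number of points of the process at atom $j$, and let $N_j^0$ count those with score in $[0,w]$. Given the process, the triples $(z_j,\sigma_j,\omega_j)$ are independent. We claim that with probability tending to one, uniformly over $j$ with $N_j\ge1$,
$$\mathbb E[\xi_j\mid\text{process}]\le2aN_j^0+o(a). \tag{13}$$
If the scores at atom $j$ are $x_1,\dots,x_N$, the likelihood of $(\sigma,\omega)$ is proportional to
$$\mathcal L=\omega^N e^{-\nu\omega(1+a\sigma G)}\prod_{i\le N}\{1+a\sigma g(x_i)\}.$$

In case (a), the posterior mean is
$$\tanh\Big(\sum_i\operatorname{artanh}(ag(x_i))-\nu aG\Big)\le2aN_j^0+\nu a|G|,$$
because $g\le\mathbf 1_{[0,w]}$. Also $\nu|G|\le4n\ell^2/(dw)\to0$ by (a). This proves (13).

In the other case, $\nu^{K}=O(n^{-2})$. The probability that some $N_j$ exceeds $K$ is at most $d(C\nu)^{K+1}\to0$. For $1\le N\le K$, expand the exponential in $\mathcal L$ to order $K$. The moment conditions on $\phi$ give, with expectations under the prior,
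$$\mathbb E[\sigma\phi(\omega)\mathcal L]=a\,g(x_1)\mathbf 1(N=1)+O(\nu^{K+1}),\qquad \mathbb E[\mathcal L]\ge\tfrac12 .$$
Since $n^{-2}=o(a)$ and $g\le\mathbf 1_{[0,w]}$, (13) follows again.

*Step 4: Every rule fails.* Condition on the process and on the rule's output. The output carries no further information about the prior draw. If $N_j=0$, then $z_j$ still has a continuous distribution, so it almost surely does not appear in the output. The atoms that do appear are thus determined by the conditioning, and their $\xi_j$ are independent and bounded.

By (13) and Kolmogorov's maximal inequality, the right-side output satisfies
$$U^*\le2a\sum_jN_j^0+o(am)+O_p(\sqrt m).$$
Given $P$, the sum $\sum_jN_j^0$ is Poisson with mean at most $8nw=m/50$. Hence $U^*\le am/12$ with probability tending to one. Comparing with Step 2, the prior average of the rule's error tends to one, uniformly over rules. ∎

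### A.4 Proof of Lemma 2

For every real $p$,
$$|1-p+pe^{\mathrm i\vartheta}|^2=1-2p(1-p)(1-\cos\vartheta). \tag{14}$$
Parseval's identity and independence then give $\mathbb E\sum_ja_j^2\le1$. By Hoeffding's inequality, the event $\sum_ip_i(1-p_i)<\eta N$ has probability at most $e^{-cN}$. By Cauchy–Schwarz, it contributes at most $\{(N+1)e^{-cN}\}^{1/2}$ to the expectation in the lemma.

Now fix $p_1,\dots,p_N$ outside this event, and define
$$\Psi(u)=\sum_i\log(1-p_i+p_ie^u),\qquad p_i(u)=\frac{p_ie^u}{1-p_i+p_ie^u}.$$
Choose $u_0=u_0(\bar p,\eta)>0$ so that, for $|u|\le u_0$, the denominators exceed $1/2$ and $\Psi''(u)=\sum_ip_i(u)\{1-p_i(u)\}\ge\eta N/2$. Note also that $\Psi''\le N/4$. Fourier inversion gives
$$a_je^{ju-\Psi(u)}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm ij\vartheta}\prod_i\{1-p_i(u)+p_i(u)e^{\mathrm i\vartheta}\}\,d\vartheta. \tag{15}$$
By (14), the integrand has modulus at most $\exp\{-\Psi''(u)(1-\cos\vartheta)\}\le1$.

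If $\Psi'(-u_0)\le j\le\Psi'(u_0)$, choose $u$ with $\Psi'(u)=j$ and apply the standard saddle-point argument. On $|\vartheta|\le N^{-2/5}$, the integrand is $e^{-\Psi''(u)\vartheta^2/2}\{1+O(N^{-1/5})\}$. Elsewhere it is $O(e^{-cN^{1/5}})$. Thus $a_j>0$ once $N$ exceeds a constant depending only on $\bar p$ and $\eta$.

If $j>\Psi'(u_0)$, then (15), $\Psi(0)=0$ and the lower bound on $\Psi''$ give
$$|a_j|\le e^{\Psi(u_0)-u_0\Psi'(u_0)}\le e^{-\eta Nu_0^2/4}.$$
The case $j<\Psi'(-u_0)$ is symmetric. Summing over $j$ proves the bound for large $N$. Small $N$ is covered by increasing $C$. ∎

### A.5 Proof of Theorem 2

**(A)** Choose $r'$ with $(S-1)/(2S)<r'<1/2$ and $\beta'=r'D\le\min\{\beta,1\}$. Condition on which units lie in the window on each side and on their values $Z_i$. With probability tending to one, the number $k$ on the right satisfies $2N\le k\le Cnh$.

The $p_i$ are conditionally independent and bounded. Since $\lambda=1+O(h)$ in the window, their conditional moments satisfy
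$$\pi(Z_i):=\mathbb E[p_i|Z_i]=\frac\theta{\kappa\mathfrak V}+O(h),\qquad \mathbb E[p_i(1-p_i)|Z_i]=\frac{\theta(1-\theta)}{\kappa\mathfrak V}+O(h).$$
By Cauchy–Schwarz, $\kappa\mathfrak V\ge1$, so $\pi$ is bounded away from 0 and 1. Assumption 1(c) gives $|\pi(z)-\pi(z')|\le Ch|z-z'|^{\beta'}$.

Let $\Pi=\otimes_i\mathrm{Ber}(\pi(Z_i))$, and let $\Sigma$ denote independent uniform permutations within blocks. Taking expectations in (3) shows that $(\mathbb Ea_j)_j$ is the law of a block's count under $\Pi$. Since $\sum_ja_j=1$, taking positive parts and renormalizing moves $(a_j)$ by $2\sum_j\max\{-a_j,0\}$ in $\ell^1$. By Lemma 2, the law of the selection indicators is within $Cne^{-cN}=o(1)$ of $\Sigma\Pi$.

Let $\bar\Pi$ be obtained from $\Pi$ by replacing each $\pi(Z_i)$ with its block average. Since $\Sigma\bar\Pi=\bar\Pi$, we have $\mathrm{TV}(\Sigma\Pi,\Pi)\le2\,\mathrm{TV}(\Pi,\bar\Pi)$.

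Each round of the blocking step assigns at least half of the $k'$ remaining units to blocks of diameter at most $C(N/k')^{1/D}$. The last block has fewer than $3N$ units. Summing over rounds and using (5) and $nh\le h^{-2S}$,
$$\mathrm{TV}^2(\Pi,\bar\Pi)\le Ch^2Nk^{1-2r'}\le CN\,h^{2-2S+4Sr'}.$$
The exponent of $h$ is positive and $h\le n^{-1/(2S+1)}$, so this tends to zero.

Finally, under $\Pi$ each of the $n$ units is independently kept on the right, with value in $dz$, with probability
$$\frac{\theta hf}{\mathfrak V}\int\mathcal K(u)\lambda(hu,z)du\ P_+(dz)=\frac{\theta hf}{\mathfrak V}\{1+O(h^S)\}P_+(dz),$$
by Taylor's theorem and the moment conditions on $\mathcal K$. The same holds on the left. Both counts exceed $m$ with probability tending to one. Given which units are kept on each side, the reported values are independent, with densities $1+O(h^S)$ relative to $P_\pm$. Their distance from the target is $O(\sqrt m\,h^S)=o(1)$.

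**(I)** By monotonicity, take $m=\lceil\theta' nhf/S^2\rceil$. Let the score have density $f$ on $[-1,1]$, with any remaining mass placed elsewhere. Use (12) with the two-point law $P_+$ and the linear $\chi$ from the first case of Section A.3. Take $g(x)=\mathcal K_*(x/h)/S^2$, with $\mathcal K_*$ extended as a polynomial.

Compare $a=0$ with $a=u/\sqrt{nhf}$. The polynomial $ag$ has coefficients at most $Cu(nh^{2S-1})^{-1/2}$. Both laws therefore belong to $\mathcal P_f$ for a small fixed $u>0$.

By (1) and the central limit theorem, the log-likelihood ratio of the observations in the window converges under $a=0$ to $\mathcal N(-u^2/(2S^2),\,u^2/S^2)$. The total variation distance between the two inputs thus tends to $2\Phi(u/(2S))-1$, where $\Phi$ is the standard normal distribution function. In the same way, the distance between the two targets tends to $2\Phi(u\sqrt{\theta'}/(2S))-1$.

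A rule cannot increase total variation. Its worst-case error therefore has lower limit at least $\Phi(u\sqrt{\theta'}/(2S))-\Phi(u/(2S))>0$. ∎
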